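# On the cost of imperfect shaping on the dithered mod-Λ channel: converses at a fixed SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a lattice's shaping loss $L$ must be paid on the dithered mod-$\Lambda$ Gaussian channel at a fixed SNR. For white lattices of any dimension, the gap to capacity is at least $cL$ with linear MMSE scaling, and at least $cL/\log(2+1/L)$ with any estimator, where $c>0$ depends only on the SNR. Without whiteness these bounds fail, and we determine exactly which lattice sequences can approach capacity.

## 1 Introduction

With dither and linear MMSE scaling, a lattice $\Lambda$ turns the additive white Gaussian noise (AWGN) channel into a mod-$\Lambda$ channel. Erez and Zamir [1] showed that this costs at most the *shaping loss* $L=\frac12\log 2\pi eG(\Lambda)$, where $G(\Lambda)$ is the normalized second moment. Forney [2] allowed an arbitrary estimator in the receiver. He asserted that capacity is approached only if $L\to0$ and the estimator is MMSE.

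His argument for the first condition is that an input near capacity must have nearly Gaussian differential entropy. At a fixed signal-to-noise ratio (SNR) this principle fails, since discrete inputs can come arbitrarily close to capacity. For a fixed lattice the whole of $L$ is lost as $\mathrm{SNR}\to\infty$ [3], but that says nothing about a fixed SNR and growing dimension. Could a well-chosen lattice, with a nonlinear estimator matched to it, hide its shaping loss under the noise?

We show that this is essentially impossible for *white* lattices, those whose Voronoi regions have scalar covariance. With linear MMSE scaling, a fixed fraction of $L$ is always lost. No other estimator reduces the gap by more than a factor of order $\log(2+1/L)$. Moreover, any estimator with a small gap is close to the linear one, mod $\Lambda$ and up to a low-rate offset. The constants depend on the SNR, but not on the lattice or its dimension. We do not know whether the logarithm can be removed. For lattices that are not white, the condition $L\to0$ turns out to be unnecessary, and we find the condition that replaces it.

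We know of no earlier quantitative converse for this channel that is uniform in the dimension. Estimators that minimize the error entropy were suggested in [4]. Stability results for the related theorems of Cramér and Bernstein are given in [5, 6] for a fixed dimension. Our proofs use recent results in convex geometry, including the Kannan–Lovász–Simonovits (KLS) theorem proved in the preprints [7].

## 2 Shaping loss on the mod-Λ channel

Let $\Lambda\subset\mathbb R^N$ have Voronoi region $\mathcal R$ of volume $V(\Lambda)$. Dither makes the channel input $X$ uniform over $\mathcal R$. We scale $\Lambda$ so that $\mathsf E|X|^2=N$, and then $G(\Lambda)=V(\Lambda)^{-2/N}$. The channel output is
$$Y=X+\sqrt s\,Z,\qquad s=1/\mathrm{SNR}.$$
Throughout, $Z$ and $Z'$ are standard Gaussian vectors, independent of each other and of $X$. Logarithms are natural. The Wiener coefficient, its mean squared error, and the AWGN capacity are
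$$\alpha=\frac1{1+s},\qquad v=1-\alpha=\alpha s,\qquad C=\frac12\log\frac1v .$$

The receiver applies a measurable map $f:\mathbb R^N\to\mathbb R^N$, subtracts the dither, and reduces mod $\Lambda$. As shown in [2], the result is an additive channel whose noise is, up to sign, $E=X-f(Y)\bmod\Lambda$. Its capacity per dimension and its gap are
$$C(\Lambda,f)=\frac1N\bigl(\log V(\Lambda)-h(E)\bigr),\qquad g=C-C(\Lambda,f).$$
Given $Y$, the map from $X$ to $E$ is a volume-preserving bijection. Hence $h(E|Y)=h(X|Y)$, and
$$Ng=\bigl(NC-I(X;Y)\bigr)+I(E;Y).\tag{1}$$

For a random vector we write $\|A\|^2=\frac1N\mathsf E|A|^2$. The transport distance $d(A,A')$ is the minimum of $\|A-A'\|$ over all couplings. The notation $x\lesssim y$ means $x\le Ky$, where $K$ always denotes a constant that depends only on the SNR.

### 2.1 Lattices and convex bodies

The lattice $\Lambda$ is *white* if $\operatorname{Cov}X=I$. Lattices that minimize $G(\Lambda)$ are white [8]. So are lattices with an irreducible symmetry group, such as $\mathbb Z^N$, $E_8$ and the Leech lattice.

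In this subsection $X$ may be uniform over any convex body, provided that it has mean zero and covariance $I$. Let $X_\sigma=X+\sqrt\sigma Z'$ have density $p_\sigma$, and define
$$\Delta(\sigma)=\frac12\log2\pi e(1+\sigma)-\frac{h(X_\sigma)}N,\qquad \varphi_\sigma(x)=\nabla\log p_\sigma(x)+\frac x{1+\sigma}.$$
Thus $N\Delta(\sigma)$ is the divergence of $X_\sigma$ from $\mathcal N(0,(1+\sigma)I)$. We put $L=\Delta(0)>0$. For a white lattice this is the shaping loss, and (1) becomes
$$Ng=N\Delta(s)+I(E;Y)=\mathsf E\,D\bigl(P_{Y|E}\,\|\,\mathcal N(0,(1+s)I)\bigr).\tag{2}$$

The *score* of a random vector is the gradient of its log-density, evaluated at that vector. We use three standard facts, which also hold conditionally on side information.

- On $\mathbb R^N$ or on $\mathbb R^N/\Lambda$, the derivative of $h(A+\sqrt uZ)/N$ with respect to $u$ is $\frac12\|\text{score}\|^2$ (de Bruijn's identity).
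- Reducing mod $\Lambda$, adding independent noise, or discarding side information replaces the score by its conditional expectation.
- On $\mathbb R^N$, the score of $A+\sqrt uZ$ is $-\mathsf E[Z\mid A+\sqrt uZ]/\sqrt u$. If $A$ is log-concave, the Hessian of the log-density lies between $-I/u$ and $0$.

We also quote four theorems.

**Transport** [9]. If $A$ has divergence $N\delta$ from $\mathcal N(0,\gamma I)$, then $d(A,\sqrt\gamma Z)^2\le2\gamma\delta$.

**Slicing** [10]. For every convex body as above, $L\le\frac12\log 10e<2$.

**Log-convexity** [11, Theorem 2.4]. If $A$ has a log-concave density and $\psi$ is Lipschitz, then $u\mapsto\mathsf E\,\bigl|\mathsf E[\psi(A)\mid A+\sqrt uZ]\bigr|^2$ is log-convex on $[0,\infty)$. The vector-valued case follows by summing over coordinates.

**Entropy jump** [12, Theorem 1]. Let $A,A'$ be iid and log-concave, with mean zero, covariance $I$ and Poincaré constant $C_P$. Then the divergence of $(A+A')/\sqrt2$ from $\mathcal N(0,I)$ is at most $1-1/(8C_P)$ times that of $A$.

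By the KLS theorem [7], $C_P$ is bounded by an absolute constant. Let $\bar X_m$ be the average of $m$ independent copies of $X$. Iterating the entropy jump and applying the transport inequality, we obtain an absolute $\kappa\in(0,1)$ such that
$$d(\sqrt m\,\bar X_m,Z)^2\le2Lm^{-\kappa},\qquad m=1,2,4,8,\dots\tag{3}$$

**Lemma 1 (Properties of Δ).**

(a) *The function $\Delta$ is continuous, nonincreasing and log-convex on $[0,\infty)$. For $\sigma>0$,*
$$\|\varphi_\sigma(X_\sigma)\|^2=-2\Delta'(\sigma)\le4\Delta(\sigma/2)/\sigma.$$

(b) *There is an absolute constant $K_0$ such that $\Delta(\sigma)\ge L-K_0\sigma^{\kappa/4}$ for $\sigma\le1$.*

*Proof.* (a) The equality is de Bruijn's identity. Continuity at $0$ follows from $h(X_\sigma)\ge h(X)$ and the lower semicontinuity of divergence.

For $0<u<\sigma$, obtain $X_\sigma$ by adding noise to $X_u$. Then $\mathsf E[X_u|X_\sigma]=X_\sigma+(\sigma-u)\nabla\log p_\sigma(X_\sigma)$, and so
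$$\mathsf E[(1+u)\varphi_u(X_u)\mid X_\sigma]=(1+\sigma)\varphi_\sigma(X_\sigma).$$
Since $\varphi_u$ is Lipschitz, $-(1+\sigma)^2\Delta'(\sigma)$ is log-convex. Products and integrals of log-convex functions are log-convex. Therefore so are $-\Delta'$ and $\Delta(\sigma)=-\int_0^\infty\Delta'(\sigma+u)\,du$. The stated inequality follows from convexity.

(b) We combine the entropy comparisons of [13] and [14]. Let $m$ be the power of two in $[\sigma^{-1/2},2\sigma^{-1/2})$, and put $\xi=\sqrt{\sigma m}\le\sqrt2\sigma^{1/4}$. Let $A=X_\sigma+\xi\bar X_m$, with independent summands.

The function $\psi=-\log p_\sigma$ is convex, so $\mathsf E\psi(\bar X_m)\le\mathsf E\psi(X)\le\mathsf E\psi(X_\sigma)=h(X_\sigma)$. Entropy is at most cross-entropy, whence
$$h(A)-N\log(1+\xi)\le\mathsf E\,\psi\Bigl(\frac{X_\sigma+\xi\bar X_m}{1+\xi}\Bigr)\le h(X_\sigma).$$

By (3), we can couple $X_{2\sigma}$ with $A$ so that $\|X_{2\sigma}-A\|\le2\sqrt\sigma\,\sigma^{\kappa/4}$. The negative log-density $\tilde\psi$ of $A$ has Hessian at most $I/\sigma$, and $\|\nabla\tilde\psi(A)\|^2\le1/\sigma$. Taylor's formula gives
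$$h(X_{2\sigma})\le\mathsf E\tilde\psi(X_{2\sigma})\le h(A)+N(2\sigma^{\kappa/4}+2\sigma^{\kappa/2}).$$
Thus $h(X_{2\sigma})-h(X_\sigma)\le6N\sigma^{\kappa/4}$. Sum this over $\sigma/2,\sigma/4,\dots$, and use $L-\Delta(\sigma)\le(h(X_\sigma)-h(X))/N$. ∎

### 2.2 Wiener scaling and aliasing

We first show that the Erez–Zamir bound has the right order for every white lattice.

**Theorem 2 (Gap under Wiener scaling).** *For every SNR there is a $c>0$ such that, for every white lattice of any dimension and $f(Y)=\alpha Y$,*
$$cL\le C-C(\Lambda,f)\le L.$$

The Wiener error is
$$W=X-\alpha Y=vX-\alpha\sqrt s\,Z,$$
which has the law of $vX_{1/s}$. Therefore $h(W)/N=\frac12\log2\pi ev-\Delta(1/s)$. Since $h(W\bmod\Lambda)=h(W)-H(W\mid W\bmod\Lambda)$, the gap under Wiener scaling is exactly
$$g=L-\Delta(1/s)-\frac1NH(W\mid W\bmod\Lambda).\tag{4}$$
This gives the upper bound of [1]. For the lower bound we must show that the last two terms cannot nearly cancel $L$. The aliasing term is controlled by the geometry of the Voronoi region.

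**Lemma 3 (Aliasing lemma).** *Let $A$ have finite energy, and let its law given side information $T$ be log-concave with bounded support. Let $A_u=A+\sqrt uZ'$, with $Z'$ independent of $(A,T)$, and let $\rho$ be the score of $A_u$ given $T$. Then for $0<\eta<1$,*
$$\frac2N\frac{d}{du}H(A_u\mid A_u\bmod\Lambda,T)=\bigl\|\rho-\mathsf E[\rho\mid A_u\bmod\Lambda,T]\bigr\|^2\le\frac{2\,\mathsf E\operatorname{dist}(A_u,(1-\eta)\mathcal R)^2}{N\eta^2u^2}.$$

*Proof.* The equivocation equals $h(A_u|T)-h(A_u\bmod\Lambda\,|\,T)$. The equality follows by applying de Bruijn's identity to both terms.

Draw two conditionally independent copies $A',A''$ of $A_u$ given $(A_u\bmod\Lambda,T)$. Their difference is a lattice vector $\lambda$. Let $d',d''$ be their distances from $(1-\eta)\mathcal R$. Every $x\in\mathcal R$ satisfies $|\langle x,\lambda\rangle|\le|\lambda|^2/2$, so
$$|\lambda|^2=\langle A'-A'',\lambda\rangle\le(1-\eta)|\lambda|^2+(d'+d'')|\lambda|.$$
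Hence $|\lambda|\le(d'+d'')/\eta$. The score is a $1/u$-Lipschitz function of $A_u$, so its mean conditional variance is at most $\mathsf E|\lambda|^2/(2u^2)$. The inequality follows. ∎

We now fix some constants, all determined by the SNR:
$$\sigma_0=\alpha/2,\qquad u_0=\alpha^2s+\sigma_0,\qquad v_0=v^2+u_0=v+\sigma_0<1,$$
$$\eta=1-v_0^{1/4},\qquad r=v_0^{-1/2}-1.$$
With $\tau(\sigma)=s\sigma/(s+\sigma)$, we put
$$s_1=\min\{s,\ 1/s,\ r/2,\ \tau(\sigma_0/2)/2\},\qquad\delta=\Delta(s_1).$$
Finally, let
$$Q(u)=\frac1N\mathsf E\operatorname{dist}\bigl(vX+\sqrt uZ,(1-\eta)\mathcal R\bigr)^2,$$
and let $N\ell(u)$ be the equivocation of $vX+\sqrt uZ$ given its residue mod $\Lambda$.

**Lemma 4 (Aliasing is small).** *Let $\Lambda$ be white. There is an $\varepsilon_0>0$, depending only on the SNR, such that for $0<u\le u_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$Q(u)\lesssim\delta,\qquad\ell(u)\lesssim L\varepsilon^\kappa+\delta/\varepsilon.$$

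*Proof.* Squared distance from a convex set is convex, so $Q$ is nondecreasing. To bound $Q(u_0)$ we use, as in the second paper of [10], the fact that a conditional mean stays in the body:
$$\mathsf E[X|X_r]=\frac{X_r}{1+r}+r\varphi_r(X_r)\in\mathcal R.$$
By Lemma 1(a), $\|r\varphi_r(X_r)\|^2\lesssim\delta$. The vectors $(1-\eta)X_r/(1+r)$ and $vX+\sqrt{u_0}Z$ both have covariance $v_0I$. Their divergences from $\mathcal N(0,v_0I)$ are $N\Delta(r)$ and $N\Delta(u_0/v^2)$. Each is at most $N\delta$, since $u_0/v^2\ge1/s$. By the transport inequality, $vX+\sqrt{u_0}Z$ is within transport distance $K\sqrt\delta$ of a vector in $(1-\eta)\mathcal R$. Thus $Q(u_0)\lesssim\delta$.

For small $u$ we need a different bound. Let $b=1-\eta-v>0$, so that $(1-\eta)\mathcal R=v\mathcal R+b\mathcal R$. For $u\le b^2$, let $m$ be the largest power of two not exceeding $b^2/u$. Then $\sqrt{um}\,\bar X_m\in b\mathcal R$, and (3) gives
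$$Q(u)\le\frac1N\mathsf E\operatorname{dist}(\sqrt uZ,b\mathcal R)^2\le2uLm^{-\kappa}\lesssim Lu^{1+\kappa}.$$

Since $vX\in\mathcal R$, we have $N\ell(u)\le h(vX+\sqrt uZ)-h(vX)$, which tends to $0$ with $u$. Take $\varepsilon_0=\min\{b^2,u_0\}$. Lemma 3 now yields
$$\ell(u)\le\int_0^{u_0}\frac{Q(x)}{\eta^2x^2}\,dx\lesssim\int_0^\varepsilon Lx^{\kappa-1}dx+\int_\varepsilon^{u_0}\frac{\delta}{x^2}\,dx\lesssim L\varepsilon^\kappa+\frac\delta\varepsilon.\qquad∎$$

The last term of (4) is $\ell(\alpha^2s)$, so
$$L\le g+\delta+K(L\varepsilon^\kappa+\delta/\varepsilon).$$
Choosing $\varepsilon$ with $K\varepsilon^\kappa\le\frac12$, we get $L\lesssim g+\delta$. By log-convexity and (2), with $\theta=s_1/s$,
$$\delta\le\Delta(0)^{1-\theta}\Delta(s)^\theta\le L\,(g/L)^\theta.$$
Therefore $1\lesssim g/L+(g/L)^\theta$, which bounds $g/L$ from below. Theorem 2 is proved. ∎

**Remark 1** (dependence on SNR). The constant $c$ must tend to zero with the SNR, because $g\le C$ while $L$ does not depend on the SNR. We have not tried to optimize it.

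### 2.3 Arbitrary estimators

For a general $f$ there is no formula like (4). For example, $f$ might quantize $Y$ so that the fine structure of $X-f(Y)$ lines up for different values of $Y$. Our main result limits what any such device can gain.

**Theorem 5 (Gap under any estimator).** *For every SNR there is a $c>0$ such that, for every white lattice of any dimension and every measurable $f$,*
$$C-C(\Lambda,f)\ge\frac{cL}{\log(2+1/L)}.$$

The proof has three steps. We first show that the score of a noisy version of $X$, given $Y$, can nearly be computed from $E$ and the added noise. At a fixed noise level this forces $f$ to be nearly linear. At every smaller noise level it bounds the slope of $\Delta$.

**Step 1: the conditional score.** For $0<\sigma\le\sigma_0$, let $\rho$ be the score of $X_\sigma$ given $Y$. Put
$$E_\sigma=E+\sqrt\sigma Z'\bmod\Lambda,\qquad\Phi(\sigma)=\|\rho-\mathsf E[\rho|E_\sigma]\|^2.$$
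By orthogonality, $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1=\|\rho-\mathsf E[\rho|E_\sigma,Y]\|^2,\qquad\Phi_2=\|\mathsf E[\rho|E_\sigma,Y]-\mathsf E[\rho|E_\sigma]\|^2.$$

The two vectors in $\Phi_2$ are the scores of $E_\sigma$ with and without knowledge of $Y$. Hence $\Phi_2=-\frac2N\frac d{d\sigma}I(E_\sigma;Y)$, and (2) gives $\int_0^{\sigma_0}\Phi_2\le2g$.

To $\Phi_1$ we apply Lemma 3 with $A=W$ and $T=Y$. This is legitimate because $X_\sigma=W+\sqrt\sigma Z'+\alpha Y$, and because, given $Y$, knowing $E_\sigma$ is equivalent to knowing $W+\sqrt\sigma Z'$ mod $\Lambda$. We find that $\Phi_1(\sigma)\lesssim Q(\alpha^2s+\sigma)/\sigma^2$. Since conditioning reduces equivocation, we also have $\int_0^{\sigma_0}\Phi_1\le2\ell(u_0)$. Lemma 4 therefore gives
$$\int_{\sigma_0/2}^{\sigma_0}\Phi\lesssim g+\delta,\qquad\int_0^{\sigma_0}\Phi\lesssim g+L\varepsilon^\kappa+\frac\delta\varepsilon.\tag{5}$$

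Next we compute $\rho$. Let $\beta=s/(s+\sigma)$ and $\tau=\tau(\sigma)=\beta\sigma$, and note that $\beta\gtrsim1$. Define
$$U=\beta X_\sigma+(1-\beta)Y=X+\sqrt\tau Z_U,\qquad B=X_\sigma-Y.$$
Then $X$, $Z_U$ and $B$ are independent, with $Z_U\sim\mathcal N(0,I)$ and $B\sim\mathcal N(0,(s+\sigma)I)$. The joint density of $(X_\sigma,Y)$ is thus $p_\tau(U)$ times the Gaussian density of $B$. Differentiating in the first variable,
$$\rho=\beta\nabla\log p_\tau(U)-\frac B{s+\sigma}=\beta\varphi_\tau(U)-\frac{W+\sqrt\sigma Z'}{v+\sigma}.\tag{6}$$

**Step 2: a fixed noise level.** By (5), some $\sigma\in[\sigma_0/2,\sigma_0]$ has $\Phi(\sigma)\lesssim g+\delta$. For this $\sigma$, Lemma 1(a) gives $\|\varphi_\tau(U)\|^2\lesssim\delta$. Equation (6) then expresses $W$ as a function of $(E,Z')$, up to a squared error $\lesssim g+\delta$. As $Z'$ is independent of $(W,E)$, the vector $W^\circ=\mathsf E[W|E]$ satisfies
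$$\|W-W^\circ\|^2\lesssim g+\delta.$$

Now apply the transport inequality to (2), conditionally on $E$. We obtain a vector $Y^\circ\sim\mathcal N(0,(1+s)I)$, *independent of $(E,Z')$*, such that
$$\|Y-Y^\circ\|^2\le2(1+s)g.\tag{7}$$
Let $Y^*$ have the same law as $Y^\circ$ and be independent of everything else.

The input $X=W+\alpha Y$ is within $K\sqrt{g+\delta}$ of $W^\circ+\alpha Y^\circ$. That vector has the same law as $W^\circ+\alpha Y^*$, which is within $K\sqrt{g+\delta}$ of $W+\alpha Y^*$. The last vector has divergence at most $N\Delta(1/s)\le N\delta$ from $\mathcal N(0,I)$, by data processing. Consequently
$$\omega:=d(X,Z)^2\lesssim g+\delta.$$

Suppose that $X$ is observed in independent white Gaussian noises whose SNRs sum to $q$. By joint convexity of divergence, the observations have divergence at most $Nq\omega/2$ from the law they would have if $X$ were standard Gaussian. In particular, $\Delta(s_1/2)\lesssim g+\delta$. Log-convexity, with $\theta'=s_1/(2s-s_1)$, now gives
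$$\delta\le\Delta(s_1/2)^{1-\theta'}\Delta(s)^{\theta'}\lesssim(g+\delta)^{1-\theta'}g^{\theta'}.$$
It follows that $\delta\lesssim g$, and therefore
$$\delta+\omega+\|W-W^\circ\|^2\lesssim g.\tag{8}$$

Since $f(Y)-\alpha Y\equiv W-E\pmod\Lambda$, the choice $T=W^\circ-E$, which is a function of $E$, proves the following.

**Theorem 6 (Necessity of Wiener scaling).** *For every white lattice and every measurable $f$ with gap $g$, there is a random offset $T$ such that*
$$\frac1NI(T;Y)\le g,\qquad\frac1N\,\mathsf E\,\bigl|(f(Y)-\alpha Y-T)\bmod\Lambda\bigr|^2\le Kg,$$
*where $K$ depends only on the SNR.*

**Step 3: all smaller noise levels.** The rest of the proof rests on the following bound.

**Lemma 7 (Slope lemma).** *For $0<\sigma\le\sigma_0$ and $\tau=\tau(\sigma)$,*
$$-\tau\Delta'(\tau)\lesssim\sigma\Phi(\sigma)+g.$$

*Proof.* Let $\zeta=-\sqrt\tau\varphi_\tau(U)$, so that $\|\zeta\|^2=-2\tau\Delta'(\tau)$. Write $A\approx A'$ if $\|A-A'\|^2\lesssim\sigma\Phi(\sigma)+g$. We construct noisy observations from which $\zeta$ can be recovered to this accuracy. We then show that they reveal at most about half of its energy.

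*Recovery.* Put $F=\beta(W+\sqrt\sigma Z')$ and $a=1-\beta v\in[\alpha,1]$. Then
$$U=F+aY,\qquad F=\beta(vU+aB).$$
By (6) and (8), there are functions $F^\circ,\zeta^\circ$ of $(E,Z')$ with $F\approx F^\circ$ and $\zeta\approx\zeta^\circ$.

Let $t=\sqrt{\alpha/2}$, and consider the map $\Theta(x)=x-t\sqrt\tau\varphi_\tau(x)$. Its Jacobian is symmetric. Because $p_\tau$ is log-concave, the Jacobian is at least
$$\Bigl(1-\frac{t\sqrt\tau}{1+\tau}\Bigr)I\succeq\frac12I.$$
So $\Theta$ is a bijection, and $\Psi(x)=(x-\Theta^{-1}(x))/t$ is $1/t$-Lipschitz, however small $\tau$ is. This is Minty's parametrization of a monotone map [15]. Since $\Theta(U)=U+t\zeta$, we have
$$\zeta=\Psi(F+t\zeta+aY).$$

With (7), this implies $\zeta^\circ\approx\Psi(F^\circ+t\zeta^\circ+aY^\circ)$. Replacing $Y^\circ$ by $Y^*$ leaves the joint law unchanged, because both are independent of $(F^\circ,\zeta^\circ)$. We may then restore $F$ and $\zeta$, using the Lipschitz bound again. Thus $\zeta\approx\Psi(F+O)$, where $O=t\zeta+aY^*$. In particular,
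$$\|\zeta-\mathsf E[\zeta|F,O]\|^2\lesssim\sigma\Phi(\sigma)+g.\tag{9}$$

*What the observations reveal.* Let
$$\tilde Z=Z_U-\frac{\sqrt\tau\,U}{1+\tau}=\frac{Z_U-\sqrt\tau X}{1+\tau}.$$
Then $\zeta=\mathsf E[\tilde Z|U]=\mathsf E[\tilde Z|U,B,Y^*]$. Since $(F,O)$ is a function of $(U,B,Y^*)$, it follows that $\mathsf E[\zeta|F,O]=\mathsf E[\tilde Z|F,O]$.

The pair $(\tilde Z,F)$ is an invertible linear function of
$$Z_U-\sqrt\tau X\qquad\text{and}\qquad v(1+\tau)X+aB.$$
These are observations of $X$ in independent Gaussian noises, with total SNR $\lesssim1$. If $X$ were standard Gaussian, $\tilde Z$ would be independent of $F$ and would have law $\nu=\mathcal N(0,I/(1+\tau))$. The convexity bound of Step 2, the chain rule and (8) therefore give $\mathsf E\,D(P_{\tilde Z|F}\|\nu)\lesssim Ng$.

Conditioning also on $O$ increases this average divergence by
$$I(\tilde Z;O|F)\le I(\zeta;O)\le\frac{Nt^2\|\zeta\|^2}{2a^2(1+s)}\le\frac N4\|\zeta\|^2,$$
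where we used $a^2(1+s)\ge\alpha$. A law with mean $x$ has divergence at least $|x|^2/2$ from $\nu$. Hence
$$\|\mathsf E[\zeta|F,O]\|^2\le Kg+\tfrac12\|\zeta\|^2.\tag{10}$$
The left sides of (9) and (10) add up to $\|\zeta\|^2$, and the lemma follows. ∎

Let $\sigma_*=\min\{\sigma_0,(L/(2K_0))^{4/\kappa}\}$. By Lemma 1(b), $\Delta(\tau(\sigma_*))\ge L/2$. At the other end, $\Delta(\tau(\sigma_0))\le\delta\lesssim g$. We integrate Lemma 7 from $\sigma_*$ to $\sigma_0$, using $d\tau/\tau=\beta\,d\sigma/\sigma$, and then apply (5) and (8):
$$L\lesssim g+\int_0^{\sigma_0}\Phi+g\log\frac{\sigma_0}{\sigma_*}\lesssim L\varepsilon^\kappa+\frac g\varepsilon+g\log\Bigl(2+\frac1L\Bigr).$$
For a small $\varepsilon$ depending only on the SNR, the first term on the right is absorbed by the left side. Theorem 5 is proved. ∎

**Remark 2** (the value of nonlinear estimation). By Theorems 2 and 5, the best estimator for a white lattice improves on the gap of $\alpha Y$ by a factor of at most $K\log(2+1/L)$. The logarithm arises because Lemma 7 charges $g$ for each octave of noise level between $\sigma_*$ and $\sigma_0$. Whether it is needed remains open.

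**Remark 3** (the offset is needed). Adding to $f$ a function of $Y$ with $M$ values changes $C(\Lambda,f)$ by at most $(\log M)/N$. An estimator that approaches capacity therefore need not have nearly minimum mean squared error, even mod $\Lambda$. Theorem 6 says that low-rate offsets are the only exception.

### 2.4 Lattices that are not white

Whiteness cannot simply be dropped. Take lattices $\Lambda'$ of dimension $N-1$ with $G(\Lambda')\to1/(2\pi e)$ [8], and let
$$\Lambda=\Lambda'\times e^{-N^2}\mathbb Z,$$
with $\Lambda'$ scaled so that $\mathsf E|X|^2=N$. Under Wiener scaling the mod-$\Lambda$ channel is a product of two channels, and the first alone approaches $C$. Yet $G(\Lambda)\to\infty$. So the necessity of $2\pi eG(\Lambda)\to1$ in [2, Theorem 3] fails for general lattices.

To find the right condition, let $\Sigma=\operatorname{Cov}X$ have eigenvalues $\mu_1,\dots,\mu_N$, which sum to $N$. Define the *whitened second moment*
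$$\tilde G(\Lambda)=\frac{(\det\Sigma)^{1/N}}{V(\Lambda)^{2/N}}\le G(\Lambda).$$
Section 2.1 applies to $\tilde X=\Sigma^{-1/2}X$. Call its divergence function $\tilde\Delta$, so that $\tilde L=\tilde\Delta(0)=\frac12\log2\pi e\tilde G(\Lambda)$.

Suppose first that $\tilde L\to0$ and $\frac1N\sum_i|\mu_i-1|\to0$. The linear MMSE estimator $f(Y)=\Sigma(\Sigma+sI)^{-1}Y$ has error covariance $\Sigma(I+\Sigma/s)^{-1}$. Bounding $h(E)$ by the Gaussian entropy with this covariance, as in [2], we get
$$C(\Lambda,f)\ge\frac1{2N}\sum_i\log\Bigl(1+\frac{\mu_i}s\Bigr)-\tilde L\longrightarrow C.$$

Conversely, suppose that $g\to0$ for some estimators. Work in an eigenbasis of $\Sigma$. For $q\in[0,\infty)^N$, put
$$\Gamma(q)=\frac12\sum_i\log(1+q_i)-I\bigl(\tilde X;(\sqrt{q_i}\tilde X_i+Z_i)_{i\le N}\bigr).$$
This is the divergence of the output from the Gaussian with the same covariance. It is nonnegative, and by data processing it is nondecreasing in each $q_i$. From (1) and $\sum_i(\mu_i-1)=0$,
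$$Ng\ge\Gamma(\mu/s)+\frac12\sum_i\Bigl[\alpha(\mu_i-1)-\log\bigl(1+\alpha(\mu_i-1)\bigr)\Bigr].$$
Each bracket is nonnegative, and it is at least $\alpha^2(1-\mu_i)^2/2$ when $\mu_i\le1$. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_i|\mu_i-1|=\frac2N\sum_i(1-\mu_i)_+\longrightarrow0.$$
In particular, the number $k$ of eigenvalues below $\frac12$ satisfies $k/N\to0$.

Let $q_i=0$ for these $k$ indices and $q_i=1/(2s)$ for the others. Then $\Gamma(q)\le\Gamma(\mu/s)\le Ng$. Raising the zero entries to $1/(2s)$ cannot decrease the mutual information, so
$$\tilde\Delta(2s)\le g+\frac k{2N}\log\Bigl(1+\frac1{2s}\Bigr)\longrightarrow0.$$
Since $\tilde L<2$, Lemma 1(a) implies that $\tilde\Delta(\sigma)\to0$ for every fixed $\sigma>0$. Lemma 1(b) then gives $\limsup\tilde L\le K_0\sigma^{\kappa/4}$ for every $\sigma\in(0,1]$, so $\tilde L\to0$. We have shown:

**Theorem 8 (Lattices that approach capacity).** *Fix the SNR, and consider any sequence of lattices scaled so that $\mathsf E|X|^2=N$. There exist estimators $f$ with $C(\Lambda,f)\to C$ if and only if*
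$$\tilde G(\Lambda)\to\frac1{2\pi e}\qquad\text{and}\qquad\frac1N\sum_i|\mu_i-1|\to0.$$
*In that case the linear MMSE estimator $\Sigma(\Sigma+sI)^{-1}Y$ suffices.*

**Remark 4** (one SNR decides). These conditions do not involve the SNR. A sequence of shaping lattices that approaches capacity at one SNR, however low, does so at every SNR.
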